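# On the complexity of block minimization methods under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that have access to a smooth nonconvex function only through exact minimizations over single blocks of variables. The feasible set is a product of $m\ge3$ closed convex sets of arbitrary dimension. The gradient is $L$-Lipschitz, the initial gap is at most $\Delta$, and the function is $\mu$-strongly convex in each of $m-2$ blocks, with $\mu/L$ below an absolute constant. For fixed $m$, we prove that the smallest squared stationarity residual that can be guaranteed at some point visited in $N$ block minimizations is of order
$$\frac{L\Delta}{N(\mu/L)^{1/3}+\log (N+1)}.$$
The Gauss-Seidel (GS) method has exact order $L\Delta/(1+N\mu/L)$, and a threshold modification of it attains the cube root. For $\mu=0$ every such deterministic method needs exponentially many block minimizations, whereas a random order needs polynomially many. Without constraints, the deterministic complexity is polynomial with $m-2$ convex blocks and exponential with only $m-3$ strongly convex blocks.

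## 1. Introduction

We are concerned with the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in X=X_1\times\dots\times X_m\subseteq R^n, \tag{1}$$
where $f$ is continuously differentiable and the sets $X_i\subseteq R^{n_i}$ are nonempty, closed and convex. A *block minimization* replaces one component $x_i$ by a global minimizer of $f$ over $X_i$, the other components being fixed. The *Gauss-Seidel* (GS) *method* performs block minimizations in cyclic order.

Powell [9] showed that with three blocks the limit points of this method need not be critical. Grippo and Sciandrone [3] proved that they are critical when $m=2$, and also when $f$ is strictly pseudoconvex in the first $m-2$ blocks. They further showed that no convexity is needed if a proximal term is added to the subproblems. Related conditions on $m-2$ blocks were given by Tseng [13].

Powell's example concerns one method. It does not exclude that a better use of the same subproblems, by damping, extrapolation, adaptive orders or restarts, makes three blocks as easy as two. Here we determine how much can be gained in this way.

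Let $\nabla f$ be $L$-Lipschitz on $X$, let $f(x^0)-\inf_Xf\le\Delta$, and let $f$ be $\mu$-strongly convex in each of the first $m-2$ blocks. This last condition is a quantitative form of the hypothesis of [3]. We allow any deterministic method that requests $N$ block minimizations, at feasible points of its choice, and receives no other information on $f$. Let $E_N$ be the best dimension-free guarantee on the smallest squared residual among the visited points. Our main result (Propositions 5.1 and 6.2) is that there are absolute constants $c_0,c>0$, and constants $C_m$, such that for $m\ge3$, $N\ge1$ and $0\le\mu\le c_0L$,
$$\frac{c\,L\Delta}{N(\mu/L)^{1/3}+\log(N+1)}\ \le\ E_N\ \le\ \frac{C_m\,L\Delta}{N(\mu/L)^{1/3}+\log(N+1)}. \tag{2}$$
The lower bound uses $C^\infty$ functions with compact level sets in $X$, for which every subproblem posed by the method has a unique solution.

Fix $m\ge3$ and put $T=L\Delta/\epsilon^2$. For two blocks, or for a random order, $O(T)$ block minimizations suffice to reach residual $\epsilon$ (in the mean, for the random order). For deterministic methods we obtain the following, as $\epsilon\to0$.

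(i) If $0<\mu\le c_0L$, the optimal number is of order $(L/\mu)^{1/3}T$, while the GS method needs order $(L/\mu)T$.

(ii) If $\mu=0$, the optimal number is $\exp(\Theta(T))$.

(iii) If $\mu=0$ and $X=R^n$, then $O(T^{3/2})$ suffice. Thus (ii) is caused by the constraints.

(iv) If only $m-3$ blocks are assumed strongly convex, the optimal number is $\exp(\Theta(T))$, even when $X=R^n$.

The closest quantitative results known to us are lower bounds for particular cyclic methods on convex problems [5, 11], where the gaps found are polynomial in the number of blocks. Greedy methods [2, 4] avoid Powell's phenomenon by using function values or gradients, and so lie outside our model, as does the proximal method. With a gradient oracle the unconstrained complexity is of order $T$ [1]. We know of no earlier lower bound for nonconvex problems that covers all deterministic block minimization methods.

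We borrow three devices. Answering queries with new orthogonal directions is the resisting oracle technique of [7]; see also [1]. Hiding a descent direction orthogonally to all queries is used in nonsmooth optimization, where deterministic and randomized methods have also been separated [6, 12]. The division of a tree into heavy and light vertices is from [10].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\nabla_if$ for the partial gradient in $x_i$, and $P_i$ for the projection on $X_i$. The *residual* $R(x)$ of $x\in X$ is defined by
$$R_i(x)=L\,\|x_i-P_i(x_i-\nabla_if(x)/L)\|,\qquad R(x)^2=\sum_iR_i(x)^2 .$$
It vanishes exactly at the critical points of (1), and equals $\|\nabla f(x)\|$ when $X=R^n$.

## 2. Block minimization methods

In this section we define the model and collect some standard estimates.

**Assumption 1.**

(i) *$\nabla f$ is $L$-Lipschitz on $X$, $f(x^0)-\inf_Xf\le\Delta$, and every block subproblem has a solution.*

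(ii) *For $i=1,\dots,m-2$, the function $f-\frac\mu2\|x_i\|^2$ is convex in $x_i\in X_i$ whenever the other components are fixed at feasible values.*

A *method* is given $X,x^0,L,\mu,\Delta,N$ and makes $N$ *queries*. A query is a pair $(i,p)$ with $p\in X$, determined by the data and the previous answers. Its *answer* is a point obtained from $p$ by minimizing in block $i$. The *visited points* are $x^0$, the query points and the answers. The *error* is the minimum of $R^2$ over the visited points; the method is not required to recognize the best one.

We let $E_N$ be the infimum, over methods, of the worst error over all problems satisfying Assumption 1, in all dimensions and for all choices of minimizers.

**Proposition 2.1.** *Let Assumption* 1(i) *hold, let $x,y\in X$, and let $\hat x$ be an answer to $(i,x)$. Then:*

(i) *$f(x)-f(\hat x)\ge R_i(x)^2/(2L)$ and $R_i(\hat x)=0$;*

(ii) *if $x_i=y_i$, then $|R_i(x)-R_i(y)|\le L\|x-y\|$;*

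(iii) *if $f(x)\le f(x^0)$, then $R(x)^2\le2L\Delta$.*

*Proof.* A projected gradient step with stepsize $1/L$ decreases $f$ by at least $R_i^2/(2L)$ when taken in block $i$, and by at least $R^2/(2L)$ when taken in all blocks. Together with the optimality condition at $\hat x$, this gives (i) and (iii). Assertion (ii) holds because $P_i$ is nonexpansive. ∎

**Proposition 2.2.** *Let Assumption* 1(i) *hold and let $K\ge1$.*

(i) *If $m=2$, the* GS *method has error at most $2L\Delta/K$ after $2(K+1)$ queries.*

(ii) *Successive minimizations in $N$ independent, uniformly random blocks give expected error at most $2mL\Delta/N$.*

(iii) *Some deterministic method has error at most $2mL\Delta/K$ after at most $m^{K+1}$ queries.*

*Proof.* We sum the decreases given by Proposition 2.1(i). In (i), $R=R_1$ at the start of each sweep after the first. In (ii), the expected decrease at $x$ is at least $R(x)^2/(2mL)$, as in [8]. For (iii), follow from $x^0$ all sequences of $K$ blocks. One of them always selects the largest $R_i$, and so gains at least $R^2/(2mL)$ at each step. ∎

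## 3. An answering rule

In this section and the next, $m=3$. We first answer the queries of an arbitrary method by a rule that does not refer to any objective function. The answers form a forest. We then construct a function which produces these answers and has descent available at every visited point, but which decreases substantially only towards small subtrees.

Fix $N\ge1$, $\nu\in(0,1]$ and $\ell\ge6$, and put
$$\delta=\nu/20,\qquad \beta=10\nu\ell^2 .$$
Choose a bounded $C^\infty$ function $q:R\to R$ such that
$$q(0)=0,\quad q=-1\text{ on }[1,\infty),\quad -\tfrac43\le q'\le0,\quad q'=-\tfrac43\text{ on }[-\tfrac1\nu,\tfrac12],\quad -\delta\le q''\le C_q, \tag{3}$$
where $C_q\ge1$ is an absolute constant. To obtain it, let $q'$ rise from $-4/3$ to $0$ on $[1/2,1]$ in a fixed way, with integral $-1/3$, and let $q'$ pass slowly to $0$ on the left of $-1/\nu$. Put
$$Q=\sup|q|\ge1,\qquad \sigma=\delta/(Q+C_q),\qquad \tau(x)=\|x\|^2/(1+\|x\|^2).$$
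Note that $\|\nabla\tau\|\le1$ and $\|\nabla^2\tau\|\le2$.

Let $d=\lceil(2N+1)/\sigma^2\rceil$ and $S=\{z\in R^d:z\ge0,\ \sum_jz_j\le1\}$. We take
$$X_1=R^{3N+2},\qquad X_2=X_3=R\times S,\qquad x^0=0 .$$
For $i=2,3$ we write $x_i=(t_i,z_i)$ and call $t_i$ the *label* of $x$ in block $i$.

The labels met in each block will be divided into sets, called *vertices*. There are two roots, one in each block. Every other vertex $v$ has:

- a parent $\pi(v)$ in the other block;
- a point $p_v\in X$, whose first component is denoted by $a_v$;
- a linear function $u_v(x_1)=e_v^Tx_1$.

The *gates* of a vertex $s$ are the following affine functions of $x_1$: the functions $u_r$ for the children $r$ of $s$ and, if $s$ is not a root, the two functions $u_s-2$ and $2-u_s$.

**Answering rule**

**Data.** A number $D\ge1$, to be fixed in terms of $N,\nu,\ell$. Initially each root consists of the label $0$. A query $(i,p)$ is treated as follows.

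**Step 1.** In each of blocks 2 and 3, put the label of $p$ in the vertex containing a nearest label already met in that block.

**Step 2.** Suppose $i\in\{2,3\}$. If an earlier query had the same $i$ and the same two fixed components, repeat its answer. Otherwise let $s$ be the vertex containing the label of $p$ in block $5-i$. Create a child $v$ of $s$, consisting of one label $t$ at distance at least $2^ND$ from all labels met in block $i$. The answer $p_v$ is $p$ with its $i$-th component replaced by $(t,0)$.

Choose a unit vector $e_v$ orthogonal to all earlier vectors $e_r$ and to the first components of all points visited so far, including $p$. Define
$$O_v=\{u_v\}\cup\{\text{gates }\lambda\text{ of }s:\ \lambda(a_v)>0\},$$
$$g_v(x)=\delta\,\tau(x-p_v)+\beta\sum_{\lambda\in O_v}q\big(\lambda(x_1)/(2\ell)\big). \tag{4}$$

**Step 3.** Suppose $i=1$. If the two labels of $p$ lie in $v$ and $\pi(v)$ for some $v$, replace $p_1$ by
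$$\bar x_1=\arg\min_{x_1}\ \{\nu\|x_1\|^2+g_v(x_1,p_2,p_3)\}. \tag{5}$$
Otherwise replace $p_1$ by $0$. $\square$

We have $u_r(a_v)=0$ if $r=v$ or if $r$ is created after $v$. Hence $O_v$ does not change when $s$ acquires further children. The gradients of the gates in $O_v$ are orthonormal, so the function in (5) has Hessian at least $(2\nu-2\delta-\frac52\delta)I$ and $\bar x_1$ is well defined.

**Proposition 3.1.** (i) *After $N$ queries, labels in different vertices of one block are at distance at least $D$.*

(ii) *The point* (5) *satisfies $\lambda(\bar x_1)\ge\ell$ for every $\lambda\in O_v$.*

*Proof.* Suppose that Step 1 assigns $t$ to the vertex of its nearest label $t'$, and let $t''$ lie in another vertex. Then $|t'-t''|\le2|t-t''|$. Thus after $k$ queries the separation is at least $2^{N-k}D$, which proves (i).

For (ii), note that $|\lambda(0)|\le2$. The derivative of the function in (5) along $\nabla\lambda$ is therefore at most
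$$2\nu(\lambda+2)+\delta+5\nu\ell\,q'\big(\lambda/(2\ell)\big).$$
This is negative for $-2\ell\le\lambda\le\ell$, where $q'=-4/3$. It is also negative for $\lambda<-2\ell$, since $q'\le0$. ∎

## 4. A counterexample

Run a method for $N$ queries against the answering rule. We now define its objective function.

**Hidden directions.** Let $\zeta(x_1)=e^Tx_1$, where $e$ is a unit vector orthogonal to all $e_v$ and to the first components of all visited points.

For $i=2,3$, let $\Pi_i$ be the orthogonal projector on the span of the $z_i$-parts of the visited points. Its trace is at most $2N+1\le d\sigma^2$. Hence some coordinate unit vector $\bar z_i\in S$ satisfies $\|\Pi_i\bar z_i\|\le\sigma$. Put
$$\eta_i=\bar z_i^Tz_i,\qquad \xi_i=(\bar z_i-\Pi_i\bar z_i)^Tz_i .$$
These linear functions have gradients of norm at most one, and
$$\begin{array}{ll}0\le\eta_i\le1,\quad -\sigma\le\xi_i\le1+\sigma&\text{on }X,\\ 0\le\eta_i\le\sigma,\quad \xi_i=0,\quad\zeta=0&\text{at visited points},\\ \eta_i=1,\quad \xi_i\ge1-\sigma&\text{when }z_i=\bar z_i.\end{array} \tag{6}$$
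For a non-root vertex $v$, let $\eta_v$ be the function $\eta_i$ of the block of $v$, and let $\xi_v$ be the function $\xi_i$ of the block of $\pi(v)$.

**Types of vertices.** Call a non-root vertex $v$ *heavy* if its subtree has more than half as many vertices as the subtree of $\pi(v)$, and *light* otherwise. Each vertex has at most one heavy child. A path down from a root contains at most $\log_2(N+1)$ light vertices. A heavy vertex $v$ is *far* if it has a heavy child $r$ with $u_v(a_r)>2$, and *near* otherwise.

We attach a function $T_v$ and a number $\gamma_v$ to each non-root vertex, and a function $\theta[\lambda]$ to each gate, by the following table. Here $u=u_v$, and $\theta[\lambda]=0$ for the gates not listed.

| type of $v$ | $T_v$ | $\gamma_v$ | gate functions |
|---|---|---|---|
| light | $-\xi_v$ | $4$ | none |
| far | $\eta_v\,q(u)+\xi_v\,q(2-u)$ | $0$ | $\theta[u]=q(u)$, $\ \theta[2-u]=q(2-u)$ |
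| near | $q(u/\ell+\zeta)+\xi_v\,q(u-2)$ | $4/\ell$ | $\theta[u]=q(u/\ell)$, $\ \theta[u-2]=2q(u-2)$ |

Let $\Theta_v$ be the sum of $\theta[\lambda]$ over $\lambda\in O_v\setminus\{u_v\}$. It has at most two nonzero terms, one from a heavy sibling and one from $s=\pi(v)$. We have
$$\Theta_v\ge-3,\qquad\text{and }\ \Theta_v=0\ \text{ if $v$ is heavy}. \tag{7}$$
Indeed, the siblings of a heavy $v$ are light. If $s$ is far, then $u_s(a_v)>2$, so $2-u_s\notin O_v$. If $s$ is near, then $u_s(a_v)\le2$, so $u_s-2\notin O_v$.

**The objective function.** Let $k_s$ be the number of children of $s$. Set $H_s=0$ at the roots, and define
$$H_v=H_{\pi(v)}-\beta(k_{\pi(v)}+1)-\nu-\gamma_v, \tag{8}$$
$$\Phi_v=H_{\pi(v)}+g_v+\Theta_v+T_v,\qquad \Phi_\emptyset=2-\eta_2 .$$
Since $O_v$ has at most $k_{\pi(v)}+1$ elements,
$$H_{\pi(v)}+g_v\ \ge\ H_v+\nu+\gamma_v . \tag{9}$$

For a vertex $r$ of block 2 and a vertex $s$ of block 3, let $\Phi_{rs}=\Phi_v$ if $\{r,s\}=\{v,\pi(v)\}$, and $\Phi_{rs}=\Phi_\emptyset$ otherwise.

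In each of the two blocks, choose a nonnegative $C^\infty$ partition of unity $\{\psi_s\}$ on $R$, indexed by the vertices, with $\psi_s=1$ near the labels of $s$. We make its transitions in the middle thirds of the gaps between consecutive labels of different vertices. By Proposition 3.1(i) we can arrange $|\psi_s'|+|\psi_s''|=O(1/D)$, with at most two functions locally nonzero.

Let $\chi\ge0$ be a coercive $C^\infty$ function on $R$ that vanishes at all labels met and satisfies $|\chi''|\le1$. Finally, define
$$f(x)=\nu\|x_1\|^2+\sum_{r,s}\psi_r(t_2)\,\psi_s(t_3)\,\Phi_{rs}(x)+\chi(t_2)+\chi(t_3). \tag{10}$$

**Proposition 4.1.** *There is an absolute constant $L_0\ge4$ such that, for a suitable $D=D(N,\nu,\ell)$, the function $f$ is $C^\infty$, is coercive on $X$, and satisfies Assumption* 1 *with $L=L_0$, $\mu=\nu$, and $\Delta$ equal to*
$$\Delta_0=8+21N\nu\ell^2+4N/\ell+4\log_2(N+1). \tag{11}$$

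*Proof.* The Hessians of the functions $\Phi_{rs}$ are bounded on $X$ by an absolute constant. For $g_v$ this follows from the orthonormality of the gradients of the gates and from $\beta/(4\ell^2)\le5/2$. For $\Theta_v$ and $T_v$ it follows from (3), (6) and the linearity of $\eta_v,\xi_v$.

The values and gradients of the $\Phi_{rs}$ are bounded on $X$ by a number $M$ depending only on $N,\nu,\ell$. The terms of $\nabla^2f$ that contain derivatives of the $\psi_s$ are thus $O(M/D)$. We take $D\ge M$ and obtain $L_0$. Coercivity on $X$ is clear from (10).

With respect to $x_1$, the Hessians of $g_v$, $\Theta_v$ and $T_v$ on $X$ are at least $-\frac92\delta I$, $-3\delta I$ and $-3\delta I$. For $T_v$ we use $\eta_v\ge0$, $\xi_v\ge-\sigma$ and $\sigma C_q\le\delta$. Hence the Hessian of $f$ in $x_1$ is at least $(2\nu-11\delta)I\succeq\nu I$.

We have $f(0)=2$ and $\Phi_\emptyset\ge1$ on $X$. Also $T_v\ge-3$ on $X$, so (7) and (9) give $\Phi_v\ge H_v-6$. Along a path down from a root, the numbers $k_{\pi(v)}+1$ add up to at most $2N$. Therefore
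$$f(0)-\inf_Xf\le8+21N\nu\ell^2+\max_{\text{paths}}\ \sum_v\gamma_v. \tag{12}$$
The last term is at most $4N/\ell+4\log_2(N+1)$. ∎

**Proposition 4.2.** *Each answer given by the rule is the unique solution of the corresponding block subproblem for $f$.*

*Proof.* Consider first a query in block 1. If its two vertices are not parent and child, they never become so. Then $f=\nu\|x_1\|^2+\text{const}$ in this subproblem, and the answer $0$ is correct.

Otherwise $f=\nu\|x_1\|^2+g_v+\Theta_v+T_v+\text{const}$, with $\xi_v=0$ and $\eta_v\ge0$. Thus $\Theta_v+T_v$ is a nonnegative combination of the function $q(u_v/\ell+\zeta)$ and of functions $q(\lambda)$, $q(\lambda/\ell)$ with $\lambda\in O_v$. By Proposition 3.1(ii) and $\zeta(\bar x_1)=0$, each of these attains its minimum value $-1$ at $\bar x_1$. The unique minimizer in (5) is therefore the unique minimizer of $f$.

Now consider the query that created $v$, or a repetition of it, and let $s=\pi(v)$. Let $\Sigma$ be the set of feasible points that agree with $p_v$ outside the block of $v$. On $\Sigma$ we have $x_1=a_v$, and $f-\nu\|a_v\|^2$ is bounded below by a convex combination of the following functions:

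- $\Phi_\emptyset$;
- $\Phi_r$, for the children $r$ of $s$;
- $\Phi_s$, if $s$ is not a root.

At $p_v$ we have $f-\nu\|a_v\|^2=\Phi_v(p_v)$. So it suffices to show that each listed function exceeds $\Phi_v(p_v)$ on $\Sigma\setminus\{p_v\}$.

Evaluating all gates at $a_v$, put
$$W=\sum_{\lambda\text{ gate of }s}\Big(\min\{0,\beta q(\lambda/(2\ell))\}+\min\{0,\theta[\lambda]\}\Big)\le0 .$$
Both $q(\lambda/(2\ell))$ and $\theta[\lambda]$ are nonpositive where $\lambda\ge0$ and nonnegative where $\lambda\le0$. Moreover $u_v(a_v)=0$ and $T_v(p_v)=0$. The definition of $O_v$ then gives
$$\Phi_v(p_v)=H_s+W\le0 .$$
In particular, $\Phi_\emptyset>\Phi_v(p_v)$.

Let $r$ be a child of $s$. On $\Sigma$ we have $\xi_r=\zeta=0$, and so $T_r\ge\min\{0,\theta[u_r]\}$. Comparing term by term, we obtain
$$\Phi_r(x)\ge H_s+W+\delta\,\tau(x-p_r)\qquad\text{for }x\in\Sigma .$$
The point $p_r$ lies in $\Sigma$ only if $r=v$, because repeated queries create no vertex. Hence the last term is positive for $x\ne p_v$.

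It remains to treat $\Phi_s$. We claim that
$$\Theta_s+T_s\ge W-\gamma_s-2\sigma Q\qquad\text{on }\Sigma. \tag{13}$$
Put $u=u_s(a_v)$. By (6), on $\Sigma$ we have $\zeta=0$ and $0\le\eta_s\le\sigma$. We also have $\xi_s\,q(y)\ge\min\{0,q(y)\}-\sigma Q$ for every real $y$. We use (7) in each of the three cases.

- If $s$ is light, then $\Theta_s+T_s\ge-4-\sigma$.
- If $s$ is far, then $\Theta_s+T_s\ge\min\{0,q(2-u)\}-2\sigma Q$, and this minimum is a term of $W$.
- If $s$ is near, then
$$q(u/\ell)\ge\min\{0,q(u-2)\}-\gamma_s. \tag{14}$$
Indeed, $q(u/\ell)\ge-4/\ell$ for $u\le3$, and $q(u-2)=-1$ for $u\ge3$. Hence $\Theta_s+T_s\ge\min\{0,2q(u-2)\}-\gamma_s-\sigma Q$, and this minimum is again a term of $W$.

All terms of $W$ are nonpositive, so (13) follows. Adding (9), applied to $s$, we get
$$\Phi_s\ge H_s+W+\nu-2\sigma Q>H_s+W\qquad\text{on }\Sigma,$$
because $2\sigma Q\le2\delta<\nu$. ∎

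Thus the method, when applied to $f$, makes exactly the run that we simulated.

**Proposition 4.3.** *At every visited point the residual of $f$, computed with $L=L_0$, is at least $1/4$.*

*Proof.* Fix the labels at those of the visited point. Then $f=\nu\|x_1\|^2+\Phi$, where $\Phi$ is $\Phi_\emptyset$ or some $\Phi_v$. In the second case write $u$ for the value of $u_v$ at the point.

Suppose first that $v$ is near and $u<3$, and recall that $\zeta=\xi_v=0$. If $u\ge-1/\nu$, then by (3) the derivative of $f$ along $e$ is at most $\delta-4/3$. If $u<-1/\nu$, the derivative along $e_v$ is at most $2\nu u+\delta<\delta-2$. In both cases $R_1=\|\nabla_1f\|\ge1$.

In every other case there is a block $i\in\{2,3\}$ such that, as a function of $z_i$ alone, $f$ equals $-\eta_i$ or $-\xi_i$, up to a constant and possibly the term $\delta\tau$. This function is:

- $-\eta_2$, if $\Phi=\Phi_\emptyset$;
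- $-\eta_v$, if $v$ is far and $u\ge1$;
- $-\xi_v$, if $v$ is light, or far with $u\le1$, or near with $u\ge3$.

Let $h$ be the gradient of $f$ in $z_i$. Then $\|h\|\le2$ and, by (6),
$$h^T(z_i-\bar z_i)\ge1-\sigma-\sqrt2\,\delta\ge\tfrac12 .$$
Let $z^+$ be the projection of $z_i-h/L_0$ on $S$. The projection inequality gives $h^T(z^+-\bar z_i)\le L_0(z_i-z^+)^T(z^+-\bar z_i)$. Since $S$ has diameter $\sqrt2$ and $L_0\ge4$,
$$\tfrac12\le(2+\sqrt2L_0)\,\|z_i-z^+\|\le2L_0\|z_i-z^+\|\le2R_i .\qquad∎$$

## 5. Lower bounds under convexity assumptions

We now choose the parameters. Put $c_0=1/(216L_0)$. The letter $c$ denotes positive absolute constants.

**Proposition 5.1.** *Let $m\ge3$, $N\ge1$, $L,\Delta>0$ and $0\le\mu\le c_0L$. For every method there is a problem satisfying Assumption* 1 *on which its error is at least*
$$\frac{c\,L\Delta}{N(\mu/L)^{1/3}+\log(N+1)}.$$
*The objective function is $C^\infty$ and coercive on $X$, and every query has a unique answer.*

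*Proof.* Let first $m=3$. Take
$$\nu=\max\{L_0\mu/L,\ (6N)^{-3}\},\qquad \ell=\nu^{-1/3}\ge6 .$$
By (11),
$$\Delta_0=8+25N\nu^{1/3}+4\log_2(N+1)=O\big(N(\mu/L)^{1/3}+\log(N+1)\big).$$
Let $\alpha^2=L_0\Delta/(L\Delta_0)$ and give the method the feasible set $\alpha X$, which depends only on the parameters. Divide its query points by $\alpha$, apply the answering rule, and multiply the answers by $\alpha$.

With $f$ as in (10), put $\tilde f(x)=(\Delta/\Delta_0)f(x/\alpha)$. This function has Lipschitz constant $L$ for its gradient on $\alpha X$, modulus $\nu L/L_0\ge\mu$ in $x_1$, and initial gap at most $\Delta$. Its residual at $\alpha x$ is $\alpha L/L_0$ times that of $f$ at $x$. By Propositions 4.2 and 4.3 the error is at least
$$\frac{L\Delta}{16L_0\Delta_0}. \tag{15}$$

For $m>3$, place in front $m-3$ unconstrained scalar blocks, each starting at $0$ and contributing $\frac L2x_i^2$. A query in such a block is answered by setting that component to $0$. We also submit its last three components to the rule, as a query in the convex block whose answer is withheld, so that Proposition 4.3 applies to them. ∎

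For the GS method the same construction gives more.

**Proposition 5.2.** *Under the hypotheses of Proposition* 5.1, *the worst error of the* GS *method after $N$ queries is at least $cL\Delta/(1+N\mu/L)$.*

*Proof.* Take $\ell=6$ and $\nu=\max\{L_0\mu/L,1/N\}$. The vertices created by the GS method form a single path $v_1,v_2,\dots$, and all but the last are heavy.

If $j$ is even, a minimization in $x_1$ occurs between the creation of $v_j$ and that of $v_{j+1}$. By Proposition 3.1(ii), $u_{v_j}(a_{v_{j+1}})\ge6$. So $v_j$ is far, unless it is one of the last two vertices.

If $j$ is odd, then $a_{v_{j+1}}=a_{v_j}$, so $u_{v_j}(a_{v_{j+1}})=0$. For a near vertex $s$, the number $\gamma_s$ was needed only in (14), at the points $a_v$ of its children. Since (14) holds with $\gamma_s=0$ when $u=0$, we may set $\gamma_{v_j}=0$ for all heavy $v_j$ with $j$ odd.

The numbers $\gamma_v$ now add up to at most $5$. By (12) we may take $\Delta_0=13+756N\nu$, and we conclude by (15). ∎

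The lower bound also limits methods that receive other information. Suppose that a method may read $B$ bits of any origin, such as coin tosses or outcomes of comparisons between function values.

**Proposition 5.3.** *Let $m\ge3$. Suppose that, for every problem satisfying Assumption* 1 *with $\mu=0$, some value of the $B$ bits leads the method to error at most $\epsilon^2$ within $N$ queries. Then*
$$B+\log(N+1)\ge cL\Delta/\epsilon^2 .$$

*Proof.* Running the method with all $2^B$ strings is a deterministic method with $2^BN$ queries. Apply Proposition 5.1. ∎

For fixed $m$, the random order of Proposition 2.2 makes $O(L\Delta/\epsilon^2)$ choices among $m$ blocks. Thus, on this class, no method with polynomially many queries can reduce its amount of randomness by more than a constant factor.

## 6. A threshold modification of the GS method

We show that Proposition 5.1 is sharp. In the convex blocks, a long step is accepted because it produces a large decrease. A short step is damped, so that it hardly changes the residuals of the other blocks.

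**TGS method**

**Data.** $x^0\in X$, $\omega\in(0,1]$, $\rho\in(0,\infty]$.

**Step 0.** Set $k=0$.

**Step 1.** Set $w^0=x^k$. For $i=1,\dots,m$, let $\hat w^i$ be the answer to $(i,w^{i-1})$ and set
$$w^i=\begin{cases}w^{i-1}+\omega(\hat w^i-w^{i-1})&\text{if }i\le m-2\text{ and }\|\hat w^i-w^{i-1}\|\le\rho,\\ \hat w^i&\text{otherwise.}\end{cases}$$

**Step 2.** Set $x^{k+1}=w^m$, increase $k$ by one, and return to Step 1. $\square$

**Proposition 6.1.** *Let Assumption* 1 *hold with $0<\mu\le L$, let $K\ge1$, and take $\rho^2=2\Delta/(\mu K)$. Then*
$$\min_{1\le k\le K}R(x^k)^2\le\frac{4L\Delta}{K}\Big(\frac1\omega+\frac{m^2L\,\omega^2}{\mu}\Big). \tag{16}$$
*For $\omega=(\mu/(m^2L))^{1/3}$ the right-hand side equals $8(m^2L/\mu)^{1/3}L\Delta/K$.*

*Proof.* By convexity, a damped step achieves at least the fraction $\omega$ of the decrease of the full step. In particular, no step increases $f$. Choose $k\in\{1,\dots,K\}$ with $f(x^k)-f(x^{k+1})\le\Delta/K$. In this sweep, Proposition 2.1(i) gives
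$$\sum_{i=1}^{m}R_i(w^{i-1})^2\le\frac{2L\Delta}{\omega K},\qquad R_m(x^k)=0. \tag{17}$$

A full step of length greater than $\rho$ in a block $i\le m-2$ would decrease $f$ by more than $\mu\rho^2/2=\Delta/K$. So the first $m-2$ steps are all damped, and $\|w^{i-1}-x^k\|^2\le m\omega^2\rho^2$ for $i\le m-1$.

The points $w^{i-1}$ and $x^k$ have the same $i$-th component. By Proposition 2.1(ii),
$$R_i(x^k)^2\le2R_i(w^{i-1})^2+2mL^2\omega^2\rho^2\qquad\text{for }i\le m-1 .$$
Summing over $i$ and using (17), we obtain (16). ∎

**Proposition 6.2.** *Let $m\ge3$, $N\ge1$ and $0\le\mu\le c_0L$. Then* (2) *holds. The worst error of the* GS *method is $L\Delta/(1+N\mu/L)$, up to factors depending only on $m$.*

*Proof.* The lower bounds are Propositions 5.1 and 5.2. For $N<m^2$ the upper bounds follow from $R(x^0)^2\le2L\Delta$.

For larger $N$, Proposition 2.2(iii) gives $E_N\le C_mL\Delta/\log(N+1)$. If $\mu>0$, Proposition 6.1 gives $E_N\le C_m(L/\mu)^{1/3}L\Delta/N$. The smaller of these bounds yields (2), after doubling $C_m$.

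The GS method is the case $\omega=1$ of the TGS method. Its upper bound follows from $R(x^0)^2\le2L\Delta$ and, when $\mu>0$, from (16). ∎

## 7. The unconstrained case

The function (10) is convex in $x_1$ because the constraints keep $\eta_v$ and $\xi_v$ essentially nonnegative. The next result shows that, for $\mu=0$, constraints cannot be avoided in Proposition 5.1.

**Proposition 7.1.** *Let $X=R^n$ and let Assumption* 1 *hold with $\mu=0$. For $K\ge1$, the* TGS *method with $\rho=\infty$ and $\omega=K^{-1/3}$ satisfies*
$$\min_{1\le k\le K}\|\nabla f(x^k)\|^2\le25m^3L\Delta\,K^{-2/3}.$$

*Proof.* Choose $k$ as in the proof of Proposition 6.1, so that (17) holds. Let $j\le m-2$, and let $h$ be a vector whose $j$-th component is zero. Convexity in block $j$ gives
$$f(w^j+h)\le(1-\omega)f(w^{j-1}+h)+\omega f(\hat w^j+h).$$
Put $G=\nabla f(w^j)-(1-\omega)\nabla f(w^{j-1})-\omega\nabla f(\hat w^j)$. Expanding the three terms to first order, with remainders at most $\frac L2\|h\|^2$, and using $f(\hat w^j)\le f(w^{j-1})$, we get
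$$G^Th\le f(w^{j-1})-f(w^j)+L\|h\|^2\le\Delta/K+L\|h\|^2 .$$
Hence $\|G_i\|\le2\sqrt{L\Delta/K}$ for $i\ne j$. By Proposition 2.1(iii),
$$\|\nabla_if(w^j)-\nabla_if(w^{j-1})\|\le2\sqrt{L\Delta/K}+2\omega\sqrt{2L\Delta}\le5\omega\sqrt{L\Delta}\qquad\text{for }i\ne j .$$

By (17), $\|\nabla_if(w^{i-1})\|\le\omega\sqrt{2L\Delta}$. Adding the changes for $j<i$, we obtain $\|\nabla_if(x^k)\|\le5m\omega\sqrt{L\Delta}$ for $i\le m-1$. Since $\nabla_mf(x^k)=0$, the assertion follows. ∎

The number $m-2$ cannot be lowered, with or without constraints.

**Proposition 7.2.** *Let $m\ge3$, $N\ge1$ and $L,\Delta>0$. For every method there is a coercive $C^\infty$ function on some $X=R^n$, satisfying Assumption* 1(i) *and $L$-strongly convex in each of $m-3$ blocks, on which all answers are unique and the error is at least $cL\Delta/\log(N+1)$.*

*Proof.* Make the following changes in Sections 3 and 4.

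- Replace $S$ by $R^d$. Let $\bar z_i$ be a unit vector orthogonal to the $z_i$-parts of all visited points, and put $\eta_i=\xi_i=\sin(\bar z_i^Tz_i)$.
- Wherever $q$ is multiplied by $\eta_v$ or $\xi_v$ in $T_v$, replace it by $\bar q=\phi\,q$. Here $\phi:R\to[0,1]$ is a fixed $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- In (10), apply $\chi$ to every coordinate of $x_2$ and $x_3$, and let it vanish on an interval containing all visited coordinates in its interior.

Now $\eta_i$ and $\xi_i$ vanish at visited points and lie in $[-1,1]$. Their products with $\bar q(y)$ are at least $\min\{0,q(y)\}$. So all inequalities in the proof of Proposition 4.2 remain valid. Proposition 4.1 also remains valid, after enlarging $L_0$, except for convexity in $x_1$.

In Proposition 4.3 the first case is unchanged. In the other cases the derivative along $\bar z_i$ is at most $\delta-1$, because $\bar q=-1$ on $[1,\infty)$. We conclude as in the proof of Proposition 5.1 with $\mu=0$; the $m-3$ blocks added there are $L$-strongly convex. ∎

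This bound is matched by Proposition 2.2(iii).

## 8. Concluding remarks

The count of $m-2$ convex blocks in [3] reflects the information carried by block minimizations, and not only the cyclic order. With one strongly convex block fewer, no deterministic use of these subproblems has polynomial dimension-free complexity. With exactly $m-2$, the factor $L/\mu$ of the GS method can be reduced to $(L/\mu)^{1/3}$ and, as $\epsilon\to0$, no further.

In our examples the dimension grows with $N$, the labels are exponentially far apart, and the last two blocks are nonconvex. The lower bounds therefore do not exclude faster methods in fixed dimension, under a bound on the diameter, or when all $m$ blocks are convex. We have also not determined the optimal dependence on $m$, or whether the exponent $2/3$ in Proposition 7.1 is optimal.
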